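# How many groups does the fast reconstruction of bandlimited graph signals need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast decoder of Puy and Pérez reconstructs a $k$-bandlimited graph signal with one unknown per group of nodes. This work concerns the number $N$ of groups needed for all $k$-bandlimited signals to be piecewise constant up to a relative error $\epsilon$. We take the worst case over the weighted graphs whose combinatorial Laplacian satisfies $\lambda_k\le\rho\lambda_{k+1}$, and we do not require the groups to be connected. We first construct graphs that need $\log N\ge\epsilon^{-2/\sqrt{1-\rho}+o(1)}\log k$, for small $\epsilon$ and large $k$. Second, we prove that $\log N\le\epsilon^{-\pi/\arccos\rho-o(1)}\log k$ is always achievable when $\rho<1/2$, whatever the number of nodes. The two exponents differ by less than $6.1\%$. For fixed $\rho$ and $\epsilon$, the number of groups is thus polynomial in $k$ if $\rho<1/2$, whereas the hypercube needs exponentially many at $\rho=1/2$. Finally, we show that, for $\epsilon\le1/8$, the degree of the polynomial must diverge as $\rho$ approaches $1/2$.

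## 1. Introduction

Propagating labels over an image is much cheaper with one unknown per superpixel than with one per pixel. Puy and Pérez [1] analysed this dimension reduction on arbitrary graphs. Their decoder estimates one value on each of $N$ groups of nodes. Their guarantee [1, Theorem 3.1] covers the $k$-bandlimited signals that are within a relative distance $\epsilon$ of a piecewise constant signal. The speed depends on $N$ and the accuracy on $\epsilon$, but the groups are taken as given and the two parameters are left unrelated. We ask how small $N$ can be when the groups are chosen as well as possible.

The same approximation problem appears in reconstruction from local sets [2], graph coarsening [3] and block averaging of Markov chains [4]. The closest guarantees come from spectral clustering and concern the normalised Laplacian. Peng *et al.* [5] and Macgregor and Sun [6] approximate the first $k$ eigenvectors using $k$ groups, with an error controlled by the ratio of the $k$-way expansion constant to $\lambda_{k+1}$. Lee *et al.* [7] bound this expansion in terms of eigenvalues, with losses that depend on $k$. They remove these losses when $\lambda_{4k}\ge C(\log k)^2\lambda_{2k}$. In these results the graph fixes the accuracy. To our knowledge, it was not known whether a constant ratio $\lambda_{k+1}/\lambda_k$ allows any prescribed accuracy with polynomially many groups, nor what this accuracy costs.

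### 1.1. Contributions

All results concern weighted graphs with $\lambda_k\le\rho\lambda_{k+1}$ for the combinatorial Laplacian, and arbitrary groups.

First, we construct two families of graphs that limit every decoder with a piecewise constant output. One forces $\log N/\log k$ to be at least of order $1/(1-2\rho)$ as $\rho\uparrow1/2$, for $\epsilon=1/8$ and large $k$. The other forces it to be at least of order $\epsilon^{-\kappa}$ for every $\kappa<2/\sqrt{1-\rho}$, for small $\epsilon$ and large $k$.

Second, we prove that polynomially many groups suffice for every fixed $\rho<1/2$ and $\epsilon>0$. The threshold $1/2$ is optimal. The exponent of $1/\epsilon$ in the degree is within $6.1\%$ of the lower bound. We do not determine it exactly.

### 1.2. Notations and definitions

The graph is undirected, with $n>k\ge2$ nodes and nonnegative weights $W_{uv}$. Its Laplacian $L=D-W$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$, and we assume that $\lambda_{k+1}>0$. The matrix $U_k$ contains the first $k$ orthonormal eigenvectors, and $Q:=U_kU_k^\top$. A signal is $k$-bandlimited if it lies in $\mathrm{span}(U_k)$.

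We identify a partition of the nodes with the orthogonal projector $\Pi$ that averages a signal over each group. This is the matrix $A^\top A$ of [1]. As there, a group may contain nodes that are far apart. The signal model of [1] is
$$\mathcal A_\epsilon:=\{x\in\mathrm{span}(U_k):\|x-\Pi x\|_2\le\epsilon\|x\|_2\}.$$
The vectors $e_i$ form the canonical basis, and logarithms are natural.

## 2. Limits of the dimension reduction

In this section, we define the quantity of interest and present the lower bounds.

### 2.1. The number of groups

**Definition 2.1.** For $\rho,\epsilon\in(0,1)$, let $N_\rho(k,\epsilon)$ be the smallest $N$, possibly infinite, with the following property. Every graph with $\lambda_k\le\rho\lambda_{k+1}$ has a partition into at most $N$ groups for which $\mathcal A_\epsilon=\mathrm{span}(U_k)$.

The output of the fast decoder is constant on each group, so its error is at least $\|x-\Pi x\|_2$. A lower bound on $N_\rho(k,\epsilon)$ therefore limits this decoder for any regulariser and any number of samples, even without noise.

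A standard computation settles the case $\rho\ge1/2$. The hypercube $\{-1,1\}^{k-1}$, $k\ge3$, has $\lambda_k=2$ and $\lambda_{k+1}=4$, and its coordinates are $k$-bandlimited. Suppose that a group contains a fraction $q$ of the nodes and has centroid $c$. For a uniform node $u$, Jensen's inequality gives
$$q\,\mathrm e^{\|c\|_2^2}\le\mathbb E\,\mathrm e^{\langle c,u\rangle}\le\mathrm e^{\|c\|_2^2/2}.$$
Hence $\|c\|_2^2\le2\log(1/q)$. Averaging over the groups yields
$$\log N_{1/2}(k,\epsilon)\ge(1-\epsilon^2)(k-1)/2.\tag{1}$$
We now turn to larger gaps.

### 2.2. Approaching the threshold

**Theorem 2.2.** *Let $1/3\le\rho<1/2$ and $m:=\lfloor2\rho/(1-2\rho)\rfloor$. For all $k\ge4m$,*
$$N_\rho(k,1/8)\ge\Big(\frac{k}{32m}\Big)^{m/4}.$$

*Proof.* See Appendix A. ∎

The graph comes from the Moran model of population genetics. Its nodes describe populations of $m$ individuals of $k$ possible types, and the bandlimited signals are spanned by the type counts. An accurate partition must identify a constant fraction of the types present.

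### 2.3. The price of accuracy

No fixed gap, however large, keeps the degree bounded as $\epsilon$ decreases.

**Theorem 2.3.** *Let $\rho\in(0,1)$ and $2<\kappa<2/\sqrt{1-\rho}$. There is $c=c(\rho,\kappa)>0$ such that, for all $\epsilon\le c$ and $k\ge1+\epsilon^{-2\kappa}$,*
$$\log N_\rho(k,\epsilon)\ge c\,\epsilon^{-\kappa}\log k.$$

*Proof.* See Appendix A. ∎

Here the nodes are $k-1$ hubs and all the rankings of these hubs. Each ranking is linked only to its top hub and to the rankings obtained by an adjacent swap. The bandlimited signals nevertheless depend on the hub of rank $i$ with an amplitude close to $i^{-1/2-1/\kappa}$. An accurate partition must then record the order of $\epsilon^{-\kappa}$ hubs.

## 3. Polynomially many groups

We now show that every graph with $\rho<1/2$ has a partition of polynomial size.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $\rho\in(0,1/2)$, $\epsilon\in(0,1)$ and $k\ge2$,*
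$$\log N_\rho(k,\epsilon)\le\frac{C}{(1-2\rho)^{14}}\left(\frac{\log(2/\epsilon)}{\epsilon}\right)^{\pi/\arccos\rho}\log k.$$

*Proof.* See Appendix B. ∎

The factor $2$ comes from a squaring operation on embeddings of the nodes. It squares the correlations between nodes and at most doubles the energy. When $\rho<1/2$, part of the squared embedding therefore stays in the band. A diffusion restores the low energy, and we can square again. If almost all correlations were small initially, they would soon be too small for a band of dimension $k$.

This argument gives groups that capture a fixed fraction of the energy. We reach the accuracy $\epsilon$ by letting each node record the groups visited by several random walks.

Define the degree $D_\rho(\epsilon):=\limsup_{k\to\infty}\log N_\rho(k,\epsilon)/\log k$. Combining (1) with Theorems 2.3 and 3.1 gives the following result.

**Corollary 3.2.** *For $\rho,\epsilon\in(0,1)$, the degree $D_\rho(\epsilon)$ is finite if and only if $\rho<1/2$. In this case, as $\epsilon\to0$,*
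$$\frac{2}{\sqrt{1-\rho}}-o(1)\le\frac{\log D_\rho(\epsilon)}{\log(1/\epsilon)}\le\frac{\pi}{\arccos\rho}+o(1).$$

The quotient of the two exponents is at most $3/\sqrt8<1.061$.

| Eigenvalue ratio $1/\rho$ | Lower exponent | Upper exponent |
|---|---|---|
| $\downarrow2$ | 2.83 | 3.00 |
| $4$ | 2.31 | 2.38 |
| $10$ | 2.11 | 2.14 |

These groups have two consequences for the methods of [1].

- The recovery guarantee [1, Theorem 3.1] applies to the whole band, with a number of unknowns that does not depend on $n$.
- Let $N^{(\ell)}$ be the restriction to the $\ell$th group. The smallest squared group coherence is $\sum_\ell\|N^{(\ell)}U_k\|_2^2\ge\|\Pi U_k\|_F^2\ge(1-\epsilon^2)k$. The cheaper sampling distribution $q^*$ of [1] has squared coherence at most $k$, so it is nearly optimal.

## 4. Discussion and Conclusion

We showed that a fixed eigenvalue ratio guarantees a reduction to polynomially many unknowns exactly when it exceeds $2$. We also bounded the degree of the polynomial from both sides.

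The results have several limitations. The exact exponent of $1/\epsilon$ remains open, as does the exact power of $1/(1-2\rho)$. Theorem 3.1 is an existence result with large constants, and its groups need not be connected. Finally, the hard graphs are weighted and are not image graphs, for which better bounds may hold.

## Appendix A - Proof of Theorems 2.2 and 2.3

We may assume that $N:=N_\rho(k,\epsilon)$ is finite. The first lemma allows us to give masses to the nodes.

**Lemma A.1.** *Let $V$ be a finite set with positive rational masses $\mu_u$ and symmetric weights $w_{uv}\ge0$. Suppose that the operator*
$$\mathcal Lf(u):=\mu_u^{-1}\sum_vw_{uv}(f(u)-f(v))$$
*satisfies $\lambda_k\le\rho\lambda_{k+1}$ and $\lambda_{k+1}>0$. Let $G:V\to\mathbb R^d$ have its coordinates in the span of the first $k$ eigenfunctions. Then some set $\mathcal C$ of at most $N$ points satisfies*
$$\sum_u\mu_u\,\mathrm{dist}(G(u),\mathcal C)^2\le\epsilon^2\sum_u\mu_u\|G(u)\|_2^2.$$

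*Proof.* Rescale $\mu$ and $w$ together so that the masses are integers. Replace $u$ by $\mu_u$ copies. Join copies of $u\ne v$ with weight $w_{uv}/(\mu_u\mu_v)$, and copies of the same node with weight $\Lambda$.

The new Laplacian acts as $\mathcal L$ on the functions that are constant on each set of copies. On their orthogonal complement, its eigenvalues are at least $\Lambda$. For large $\Lambda$, the first $k+1$ eigenvalues and the band are thus unchanged. Apply Definition 2.1 to each coordinate of $G$, and let $\mathcal C$ consist of the means of $G$ over the groups. ∎

**Lemma A.2.** *Let $Z\in[0,\infty)^d$ be a random vector whose law is invariant under permutations of the coordinates, with $\|Z\|_1\le B$. Suppose that $T:=\{j:Z_j\ge\tau\}$ always has at most $m$ elements, and that $t:=d\tau/(2B)>1$. For any set $\mathcal C$ of at most $N$ points,*
$$\mathbb E\,\mathrm{dist}(Z,\mathcal C)^2\ge\frac{\tau^2}{4}\Big(\mathbb E|T|-\frac{\log(2^mN)}{\log t}\Big).$$

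*Proof.* Projecting $\mathcal C$ onto the convex set $\{z\ge0:\|z\|_1\le B\}$ does not increase the distances to $Z$. After this projection, each set $S_c:=\{j:c_j>\tau/2\}$ has at most $d/t$ elements. Moreover,
$$\|Z-c\|_2^2\ge\tfrac{\tau^2}{4}(|T|-|T\cap S_c|).$$
Given its size, $T$ is uniform, and a uniform $i$-subset lies in $S_c$ with probability at most $t^{-i}$. Hence
$$\mathbb E\,t^{|T\cap S_c|}=\mathbb E\sum_{R\subseteq T\cap S_c}(t-1)^{|R|}\le\Big(1+\frac{t-1}{t}\Big)^m\le2^m.$$
Jensen's inequality gives $\mathbb E\max_c|T\cap S_c|\le\log(2^mN)/\log t$. ∎

***Proof of Theorem 2.2.*** Note that $m\ge2$. Put $a:=m/k$, and let $V$ be the set of $x\in\mathbb Z_{\ge0}^k$ with $\sum_jx_j=m$. Let $\mu$ be the probability measure
$$\mu_x\propto\prod_j\frac{a(a+1)\cdots(a+x_j-1)}{x_j!}.$$
This is the law of the colour counts after $m$ draws from a Pólya urn with initial weight $a$ on each colour. Define
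$$\mathcal Lf(x):=\sum_{i,j}x_i(x_j+a)\big(f(x)-f(x-e_i+e_j)\big).$$
For $i\ne j$, $x_i\ge1$ and $x'=x-e_i+e_j$, we have $\mu_xx_i(x_j+a)=\mu_{x'}x'_j(x'_i+a)$. So $\mathcal L$ has the form required in Lemma A.1.

**[The spectrum].** The spectrum is classical, see [8], and we recall the computation. Let $\mathcal P_l$ be the space of functions on $V$ given by polynomials of degree at most $l$. For $f$ homogeneous of degree $l$, expand $f(x-e_i+e_j)$ by Taylor's formula. The terms $x_ix_j(\partial_j-\partial_i)f$ cancel in the sum. Modulo $\mathcal P_{l-1}$, Euler's identity and $\sum_ix_i=m$ give
$$\mathcal Lf\equiv-\tfrac12\sum_{i,j}x_ix_j(\partial_j-\partial_i)^2f-a\sum_{i,j}x_i(\partial_j-\partial_i)f\equiv l(l-1+m)f.$$
As $\mathcal L$ is self-adjoint, it equals $l(l-1+m)$ on the orthogonal complement of $\mathcal P_{l-1}$ in $\mathcal P_l$. Since $\dim\mathcal P_1=k<|V|$, we obtain $\lambda_k=m$ and $\lambda_{k+1}\ge2m+2$. The choice of $m$ gives $\lambda_k\le\rho\lambda_{k+1}$.

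**[Counting the groups].** Take $G(x):=x-a\mathbf 1$. The variance formula for the Dirichlet-multinomial law gives
$$\mathbb E\|G\|_2^2=m\Big(1-\frac1k\Big)\frac{2m}{m+1}\le2m.$$
Each draw produces a new colour with probability at least $a(k-m)/(2m)\ge3/8$. Apply Lemma A.1 with $\epsilon=1/8$, and Lemma A.2 with $Z=x$, $\tau=1$ and $B=m$. We get
$$\frac{2m}{64}\ge\frac14\Big(\frac{3m}{8}-\frac{\log(2^mN)}{\log(k/2m)}\Big).$$
Thus $2^mN\ge(k/2m)^{m/4}$, as claimed. ∎

For Theorem 2.3, we use the following result. It is due to Handjani and Jungreis [9] for trees, the only case needed here, and to Caputo *et al.* [10] in general.

**Lemma A.3 ([9, 10]).** *Consider a connected graph on $\{1,\dots,d\}$ with weights $w_{ij}\ge0$. The operator on functions of permutations*
$$\mathcal L_0f(\pi):=\sum_{i<j}w_{ij}\big(f(\pi)-f(\pi\circ(i\;j))\big)$$
*has the same second smallest eigenvalue as the combinatorial Laplacian of this graph.*

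***Proof of Theorem 2.3.*** Put
$$d:=k-1,\qquad s:=\tfrac12+\tfrac1\kappa\in(\tfrac12,1),\qquad\lambda:=4s(1-s)=1-\tfrac4{\kappa^2}<\rho.$$
Implicit constants depend only on $\rho$ and $\kappa$.

**[A weighted path].** Define $\phi_i:=i^{-s}$ and $F_i:=4s+\lambda\sum_{j\le i}\phi_j$. Comparison with integrals gives $4s\,i^{1-s}\le F_i\le8\,i^{1-s}$. Let $L_{\rm p}$ be the Laplacian of the path on $\{1,\dots,d\}$ whose edge $\{i,i+1\}$ has weight
$$w_i:=\frac{F_i}{\phi_i-\phi_{i+1}}\ge\frac{4s\,i^{1-s}}{s\,i^{-s-1}}=4i^2.$$
The dual form of Hardy's inequality [11] states that $\sum_i(\sum_{j\ge i}b_j/j)^2\le4\sum_jb_j^2$. With $b_j=j(f_j-f_{j+1})$, it gives $\sum_i(f_i-f_d)^2\le f^\top L_{\rm p}f$. Hence $\lambda_2(L_{\rm p})\ge1$.

By construction,
$$(L_{\rm p}-\lambda)\phi=4s\,e_1-F_d\,e_d.$$
Write $\bar v$ for the projection of $v$ onto $\mathbf 1^\perp$, and set $g:=4s(L_{\rm p}-\lambda)^{-1}\bar e_1\in\mathbf 1^\perp$. Then $g-\bar\phi=F_d(L_{\rm p}-\lambda)^{-1}\bar e_d$.

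We have $(t-\lambda)^{-2}\le(1-\lambda)^{-2}t^{-1}$ for $t\ge1$. Also, the flow with divergence $\bar e_d$ has magnitude $i/d$ on the $i$th edge. Therefore, with $L_{\rm p}^+$ the pseudo-inverse,
$$\|g-\bar\phi\|_2^2\le\frac{F_d^2}{(1-\lambda)^2}\,\bar e_d^\top L_{\rm p}^+\bar e_d=\frac{F_d^2}{(1-\lambda)^2}\sum_{i<d}\frac{(i/d)^2}{w_i}=O(d^{1-2s}).$$
Since $\|\phi-\bar\phi\|_2^2=O(d^{1-2s})$ as well,
$$\|g-\phi\|_2=O(d^{-1/\kappa}),\qquad\|g\|_2=O(1).\tag{2}$$

**[The graph].** Let $\delta,\sigma>0$. The nodes are the permutations $\pi$ of $\{1,\dots,d\}$, each of mass $1/d!$, and $d$ hubs, each of mass $\delta/(\sigma d)$. Join $\pi$ to $\pi\circ(i\;\,i+1)$ with weight $w_i/d!$, and to the hub $\pi(1)$ with weight $\delta/d!$. Then
$$\mathcal Lf(\pi)=\mathcal L_0f(\pi)+\delta\big(f(\pi)-f(\pi(1))\big),\qquad\mathcal Lf(j)=\sigma\big(f(j)-\mathbb E[f(\pi)\mid\pi(1)=j]\big).$$
For $y\in\mathbf 1^\perp$, define
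$$f_y(\pi):=\sum_ig_i\,y_{\pi(i)},\qquad f_y(j):=\frac{4s}{\delta}\,y_j.$$
We compute
$$\mathcal L_0f_y(\pi)=\sum_i(L_{\rm p}g)_i\,y_{\pi(i)}=\lambda f_y(\pi)+4s\,y_{\pi(1)},\qquad\mathbb E[f_y(\pi)\mid\pi(1)=j]=\frac{d\,g_1}{d-1}\,y_j.$$
Consequently $\mathcal Lf_y=(\lambda+\delta)f_y$, provided that we define $\sigma$ by
$$\sigma\Big(1-\frac{\delta\,d\,g_1}{4s(d-1)}\Big)=\lambda+\delta.$$
By (2), $\sigma=\lambda+O(\delta)$ as $\delta\to0$, uniformly in $d$. We can therefore fix $\delta_0>0$, independent of $d$, such that $\lambda/2\le\sigma\le\rho-\delta$ and $\lambda+\delta<1$ whenever $\delta\le\delta_0$. The quotient $\delta/\sigma$ is a nonconstant rational function of $\delta$, so we may choose $\delta\in[\delta_0/2,\delta_0]$ that makes the masses rational.

**[The gap].** The functions that are constant on the permutations form a space of dimension $k$. The inequality $\delta(z-z')^2\le(\delta+\sigma)(z^2+\delta z'^2/\sigma)$ shows that their Rayleigh quotients are at most $\delta+\sigma$. Thus $\lambda_k\le\rho$.

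The functions that vanish on the hubs and have mean zero on the permutations form a space of codimension $k$. By Lemma A.3, their Rayleigh quotients are at least $1$. Thus $\lambda_{k+1}\ge1$, and every $f_y$ is $k$-bandlimited.

**[Counting the groups].** Take $G:=(f_{\bar e_j})_{j\le d}$. Its squared weighted norm is at most $\|g\|_2^2+16/(\delta\sigma)=O(1)$, and $G(\pi)_j=g_{\pi^{-1}(j)}$. Let $Z_j:=\phi_{\pi^{-1}(j)}$ for a uniform $\pi$. Lemma A.1, (2) and $d\ge\epsilon^{-2\kappa}$ give a set $\mathcal C$ of at most $N$ points with
$$\mathbb E\,\mathrm{dist}(Z,\mathcal C)^2\le C_1\epsilon^2,\qquad C_1=C_1(\rho,\kappa)\ge1.$$
Put $m:=\lfloor(8C_1\epsilon^2)^{-\kappa/2}\rfloor$. For small $\epsilon$, we have $1\le m\le\sqrt d$ and $C_1\epsilon^2\le m^{1-2s}/8$.

Apply Lemma A.2 with $\tau=m^{-s}$ and $B=d^{1-s}/(1-s)$. Here $|T|=m$. When $\epsilon$ is small, $d$ is large, so $t=\frac{1-s}{2}(d/m)^s\ge4d^{1/4}$. The lemma gives $\log(2^mN)\ge\frac m2\log t$. Hence $\log N\ge\frac m8\log d$, which proves the theorem. ∎

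## Appendix B - Proof of Theorem 3.1

Squaring inner products and passing from local to global correlation are familiar tools in the rounding of semidefinite programs, where they are also combined with random walks [12, 13]. Filtering piecewise constant vectors is the idea behind smoothed aggregation [14]. The final steps use Maurey's empirical method [15] and the Shapley–Folkman argument [16].

We rescale $L$ so that $\lambda_{k+1}=1$. Then $\lambda_k\le\rho$ and $I-Q\preceq L$. We put
$$\beta:=(1-2\rho)/8\le1/8.$$
Recall that $\mathrm e^{-tL}$ is symmetric, entrywise nonnegative and stochastic.

For a positive semi-definite (PSD) matrix $\Gamma$, define
$$\mathcal S(\Gamma)_{uv}:=\frac{2\,\Gamma_{uv}^2}{\Gamma_{uu}+\Gamma_{vv}},\qquad\text{with }0/0:=0.$$

**Lemma B.1.** *The matrix $\mathcal S(\Gamma)$ is PSD, has the same diagonal as $\Gamma$, and satisfies $\mathrm{tr}(L\mathcal S(\Gamma))\le2\,\mathrm{tr}(L\Gamma)$.*

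*Proof.* On the nodes with $\Gamma_{uu}>0$, the matrix with entries $(\Gamma_{uu}+\Gamma_{vv})^{-1}=\int_0^\infty\mathrm e^{-t\Gamma_{uu}}\mathrm e^{-t\Gamma_{vv}}\,\mathrm dt$ is PSD. The other rows of $\mathcal S(\Gamma)$ vanish, so Schur's product theorem gives the first claim. The second is immediate.

For the third, put $s:=\Gamma_{uu}+\Gamma_{vv}\ge2|\Gamma_{uv}|$. If $s>0$, then
$$s-2\mathcal S(\Gamma)_{uv}=(s-2\Gamma_{uv})(1+2\Gamma_{uv}/s)\le2(s-2\Gamma_{uv}).$$
Multiply by $W_{uv}$ and sum over the edges. ∎

Let $\Gamma_T$ be obtained by setting to zero the rows and columns outside a set $T$. Writing $\Gamma=GG^\top$ and applying the triangle inequality to $\|QG\|_F$, we see that
$$\mathrm{tr}(Q\Gamma)\ge4\beta\ \text{ and }\ \sum_{u\notin T}\Gamma_{uu}\le\beta\quad\Longrightarrow\quad\mathrm{tr}(Q\Gamma_T)\ge\beta.\tag{3}$$

We call a pair $(\alpha,\zeta)$, with $\alpha>0$, *feasible* if there are a PSD matrix $\Gamma$, an entrywise nonnegative vector $b$ and an entrywise nonnegative matrix $E$ such that
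$$\mathrm{tr}\,\Gamma\le1,\quad\mathrm{tr}(Q\Gamma)\ge\beta,\quad|\Gamma_{uv}|\le b_ub_v+E_{uv},\quad\|b\|_2^2\le\alpha,\quad\|E\|_F\le\zeta.$$

**Lemma B.2.** *If $(\beta^8,\zeta)$ is feasible, then $\zeta^2\ge\beta^{11}/k^3$.*

*Proof.* We first show that if $(\alpha,\zeta)$ is feasible, then so is $(\alpha^2/\beta^7,\zeta/\beta^4)$.

**[Diffusing].** Let $H:=\mathrm e^{-tL}$ with $\mathrm e^{-t}=\beta^2$. We have
$$z:=\mathrm{tr}(H\Gamma H)\ge\beta\mathrm e^{-2t\rho}\ge\beta^3.$$
The matrix $\Gamma':=H\Gamma H/z$ has trace $1$. The function $(\lambda-\rho)\mathrm e^{-2t\lambda}$ is nonpositive on $[0,\rho]$. As $t\ge1/2$, it is at most $\mathrm e^{-2t}$ on $[1,\infty)$. Hence
$$\mathrm{tr}(L\Gamma')\le\rho+\mathrm e^{-2t(1-\rho)}/\beta\le\rho+\beta.$$
Since $H$ is nonnegative, $|\Gamma'_{uv}|\le b'_ub'_v+E'_{uv}$ with $b':=Hb/\sqrt z$ and $E':=HEH/z$. These satisfy $\|b'\|_2^2\le\alpha/\beta^3$ and $\|E'\|_F\le\zeta/\beta^3$.

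**[Squaring].** By Lemma B.1,
$$\mathrm{tr}(Q\mathcal S(\Gamma'))\ge1-2(\rho+\beta)=6\beta.$$
Put $h_u:=(\Gamma'_{uu})^{1/2}$ and $T:=\{u:h_u>0,\ b_u'^2\le\alpha\beta^{-4}h_u^2\}$. Then $\sum_{u\notin T}h_u^2\le\beta$. By (3), $\Gamma'':=\mathcal S(\Gamma')_T$ satisfies $\mathrm{tr}(Q\Gamma'')\ge\beta$, and its trace is at most $1$.

For nonnegative numbers, $x\le y+w$ implies $x^2\le y^2+2xw$. Using also $|\Gamma'_{uv}|\le h_uh_v$, we obtain, for $u,v\in T$,
$$0\le\Gamma''_{uv}\le\frac{\Gamma_{uv}'^2}{h_uh_v}\le\frac{b_u'^2}{h_u}\cdot\frac{b_v'^2}{h_v}+2E'_{uv}.$$
Finally, $\sum_{u\in T}b_u'^4/h_u^2\le\alpha^2/\beta^7$ and $\|2E'\|_F\le\zeta/\beta^4$. This proves the claim.

**[Iterating].** It follows that $(\beta^{7+2^j},\beta^{-4j}\zeta)$ is feasible for every $j\ge0$. Since $\mathrm{tr}(Q\Gamma)\le\sqrt k\,\|\Gamma\|_F$,
$$\beta\le\sqrt k\,\big(\beta^{7+2^j}+\beta^{-4j}\zeta\big).$$
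Take the smallest $j\ge0$ with $\beta^{2^j}\le k^{-1/2}$. Then $\zeta\ge\beta^{4j+1}/(2\sqrt k)$.

If $j\ge1$, minimality gives $\beta^{2^j}>1/k$. As $4j\le2^j+4$, we get $\beta^{4j}\ge\beta^4/k$, which also holds for $j=0$. Thus $\zeta^2\ge\beta^{10}/(4k^3)\ge\beta^{11}/k^3$. ∎

Set $M:=k^3\beta^{-14}$ and $c_0:=\beta^9/4$.

**Lemma B.3.** *There is a convex combination $K=\sum_ip_i\Pi_i$ of at most $k^2$ partitions, each with at most $M$ groups, such that $U_k^\top KU_k\succeq c_0I$.*

*Proof.* Let $X$ be a $k\times k$ PSD matrix of trace $1$, and let $G:=U_kX^{1/2}$. We first find one partition with at most $M$ groups and $\|\Pi G\|_F^2\ge c_0$.

Let $G_u$ be the rows of $G$, and put $h_u:=\|G_u\|_2$. We call $h_u^2$ the mass of $u$, so the total mass is $1$. The matrix $\Gamma:=\mathcal S(GG^\top)$ satisfies $0\le\Gamma_{uv}\le h_uh_v$. By Lemma B.1, $\mathrm{tr}(Q\Gamma)\ge1-2\rho=8\beta$. Write $u\sim v$ if $\Gamma_{uv}>\beta^8h_uh_v$.

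Let $T$ have mass at least $1-\beta$. By (3), we can apply Lemma B.2 to $\Gamma_T$, with $b=\beta^4h$ and $E_{uv}=h_uh_v\mathbf 1\{u,v\in T,\ u\sim v\}$. This gives
$$\sum_{u,v\in T,\ u\sim v}h_u^2h_v^2\ge\beta^{11}/k^3.$$
So, for some $v$, the set $\{u\in T:u\sim v\}$ has mass at least $\beta^{11}/k^3$. Starting from all the nodes, remove such sets until the removed mass exceeds $\beta$. This produces at most $k^3\beta^{-11}$ disjoint sets.

By the definition of $\mathcal S$, the relation $u\sim v$ implies
$$|\langle G_u,G_v\rangle|>\beta^4h_uh_v\qquad\text{and}\qquad\beta^9<h_u/h_v<\beta^{-9}.$$
Split each set according to the sign of $\langle G_u,G_v\rangle$, and into classes on which $h_u$ varies by a factor at most $2$. Each set gives at most $36\log_2(1/\beta)+2\le\beta^{-3}-1$ pieces. With one more group for the remaining nodes, there are at most $M$ groups.

Projecting onto $G_v$ shows that the mean of $G$ on a piece has norm at least $\beta^4\min_uh_u$, the minimum being over the piece. The piece therefore contributes at least $\beta^8/4$ times its mass to $\|\Pi G\|_F^2$. Hence
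$$\mathrm{tr}(XU_k^\top\Pi U_k)=\|\Pi G\|_F^2\ge c_0.$$
As $X$ was arbitrary, the minimax theorem gives a convex combination $K$ with $U_k^\top KU_k\succeq c_0I$. By Carathéodory's theorem, $k(k+1)/2+1\le k^2$ terms suffice. ∎

We next need a filter that is large on the band and can be simulated by random walks.

**Lemma B.4.** *For each $\omega\ge1$, there is a real function $\psi$ on $(0,\infty)$ with $\|\psi\|_1\le\mathrm e^{\pi\omega/2}$ such that $f(\lambda):=\int_0^\infty\mathrm e^{-t\lambda}\psi(t)\,\mathrm dt$ satisfies*
$$|f|\le1\ \text{ on }[1,\infty),\qquad f\ge\Phi:=\frac{\sinh(\omega\arccos\rho)}{\omega}\ \text{ on }[0,\rho].$$

*Proof.* We use a multiple of the Bessel function $K_{\mathrm i\omega}$:
$$\psi(t):=\frac{\sinh\pi\omega}{2\pi\omega}\int_{\mathbb R}\mathrm e^{-t\cosh v+\mathrm i\omega v}\,\mathrm dv.$$
For $0<\theta<\pi$, the residue theorem gives the classical integral
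$$\int_{\mathbb R}\frac{\mathrm e^{\mathrm i\omega v}}{\cosh v+\cos\theta}\,\mathrm dv=\frac{2\pi\sinh\omega\theta}{\sin\theta\,\sinh\pi\omega}.$$
Hence $f(\cos\theta)=\sinh(\omega\theta)/(\omega\sin\theta)$. By analytic continuation, $f(\cosh v)=\sin(\omega v)/(\omega\sinh v)$. Both bounds on $f$ follow.

To bound $\psi$, move the contour in its definition to $\mathrm{Im}\,v=\pi/2-1/\omega$. Taking absolute values and integrating in $t$, we get
$$\|\psi\|_1\le\frac{\sinh\pi\omega}{2\pi\omega}\cdot\frac{\pi\,\mathrm e^{1-\pi\omega/2}}{\sin(1/\omega)}\le\frac{\mathrm e}{4\sin1}\,\mathrm e^{\pi\omega/2}\le\mathrm e^{\pi\omega/2}.\qquad∎$$

***Proof of Theorem 3.1.*** Take $K$ from Lemma B.3 and $f$ from Lemma B.4. We choose $\omega$ at the end.

**[Filtering].** For $x\in\mathrm{span}(U_k)$, let $y\in\mathrm{span}(U_k)$ be the unique solution of $f(L)QKy=x$. It depends linearly on $x$. We have $c_0\|y\|_2^2\le y^\top Ky\le\|y\|_2\|x\|_2/\Phi$, so
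$$y^\top Ky\le\frac{\|x\|_2^2}{c_0\Phi^2}.\tag{4}$$
Since $0\preceq K\preceq I$ and $|f|\le1$ outside the band,
$$\|f(L)Ky-x\|_2^2=\|f(L)(I-Q)Ky\|_2^2\le y^\top Ky.\tag{5}$$

**[Sampling].** A *label* consists of a sign, an index $i$ and a group of $\Pi_i$. There are at most $2k^2M$ labels. The *value* of a label is the product of its sign, $\|\psi\|_1$ and the mean of $y$ on its group.

A node $u$ draws a label as follows.

1. Draw a time $t$ with density $|\psi|/\|\psi\|_1$.
2. Draw a node $v$ with probability $(\mathrm e^{-tL})_{uv}$ and, independently, an index $i$ with probability $p_i$.
3. Record the sign of $\psi(t)$, the index $i$ and the group of $\Pi_i$ that contains $v$.

This distribution does not depend on $x$. The expected value of the label is $(f(L)Ky)_u$. As $\mathrm e^{-tL}$ is doubly stochastic, the second moments sum over $u$ to
$$\|\psi\|_1^2\sum_ip_i\|\Pi_iy\|_2^2=\|\psi\|_1^2\,y^\top Ky.$$
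Let each node draw a *word* of $r:=\lceil\mathrm e^{\pi\omega}\rceil$ independent labels, and let $z_u$ be the mean of their values. Adding the squared bias (5) to the variance, and using (4), we obtain
$$\mathbb E\|z-x\|_2^2\le2\,y^\top Ky\le\epsilon^2\|x\|_2^2,\tag{6}$$
provided that $\Phi\ge R:=\sqrt{2/c_0}\,/\epsilon$.

**[One partition for all signals].** Write $x=U_k\eta$, and let $a_u\in\mathbb R^k$ be the $u$th row of $U_k$. The mean value of a word $\xi$ equals $\langle c_\xi,\eta\rangle$ for a fixed $c_\xi\in\mathbb R^k$. If $q_{u\xi}$ is the probability that $u$ draws $\xi$, then (6) reads
$$\Sigma(q):=\sum_{u,\xi}q_{u\xi}\,(a_u-c_\xi)(a_u-c_\xi)^\top\preceq\epsilon^2I.$$
Consider the nonempty polytope of arrays $q'\ge0$ with $\sum_\xi q'_{u\xi}=1$ for every $u$ and $\Sigma(q')=\Sigma(q)$. It is defined by $n+k(k+1)/2$ equalities, so a vertex has at most this many nonzero entries. At a vertex, all but at most $k(k+1)/2$ nodes therefore have a single word.

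Group these nodes by their word, and make each remaining node a singleton. Consider the signal equal to $\langle c_\xi,\eta\rangle$ on the group of $\xi$, and to $x_u$ on these singletons. It is piecewise constant, and its squared distance to $x$ is at most $\eta^\top\Sigma(q)\eta\le\epsilon^2\|x\|_2^2$. As $\Pi x$ is the closest piecewise constant signal to $x$, we conclude that $\mathcal A_\epsilon=\mathrm{span}(U_k)$. The number of groups satisfies
$$N\le(2k^2M)^r+k^2\le(3k^5\beta^{-14})^r.$$

**[Finishing the proof].** We have $R=\sqrt8\,\beta^{-9/2}/\epsilon\ge8^5$ and $\theta:=\arccos\rho\in(\pi/3,\pi/2)$. Choose $\omega:=\theta^{-1}\log(8R\log R)$. Then $1\le\omega\le2\log R$, so $\Phi\ge\mathrm e^{\omega\theta}/(4\omega)\ge R$, as required. Therefore
$$\log N\le2\,(8R\log R)^{\pi/\theta}\log(3k^5\beta^{-14}).$$
Since $\pi/\theta<3$, the dependence on $\beta$ is $O(\beta^{-27/2}\log^4(1/\beta))=O(\beta^{-14})$. This gives the stated bound. ∎
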